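# Near-optimality of quadratization schemes among uniformly bounded semidefinite relaxations in fixed degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The PQCR method minimizes a polynomial in binary variables by splitting its monomials according to a *quadratization scheme* with $N$ variables, and then solving a semidefinite program of order $N+1$. We compare this construction with arbitrary semidefinite relaxations, for monomials of fixed degree. Consider any relaxation of order $r$ whose feasible region is independent of the coefficients and keeps the value of each monomial bounded by a constant. We prove that some scheme with $r\,(\log r)^{O(1)}$ variables has a PQCR relaxation satisfying every inequality of the given relaxation that involves a bounded number of variables and has bounded integer coefficients. For arbitrary real coefficients, the same holds up to any fixed relative error.

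It follows that, for every set of monomials of fixed degree, the least order of such a relaxation equals the size of the smallest scheme, up to a polylogarithmic factor. The same lower bound applies to quadratic reformulations with arbitrary auxiliary variables, provided that they have bounded sensitivity to the coefficients. For dense polynomials of odd degree $d$ in $n$ variables, both minima are $n^{(d+1)/2}$ up to logarithmic factors, whereas dimension counting gives only $n^{d/2}$.

**Keywords:** nonlinear binary optimization; quadratization; semidefinite relaxation; extended formulation; sums of squares.

## 1 Introduction

We study the problem

$$(\mathrm P)\qquad \min\Big\{f_a(x)=\sum_{M\in\mathcal M}a_M\,x^M \;:\; x\in\{0,1\}^n\Big\},\qquad x^M=\prod_{i\in M}x_i .$$

Here $\mathcal M$ is a family of nonempty subsets of $[n]=\{1,\dots,n\}$, called *monomials*, and every variable occurs in one of them. The *degree* of $\mathcal M$ is the largest size of a monomial.

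Crama, Elloumi, Lambert and Rodríguez-Heck [3] organize a large class of methods for (P) into three phases. Phase I chooses a quadratization scheme, which recursively splits each monomial in two. Phase II introduces a variable for each intermediate product and obtains a quadratic problem. Phase III convexifies that problem. In their experiments, the tightest bounds among these methods come from the semidefinite convexification PQCR of [4].

This framework makes two choices that look restrictive. The auxiliary variables are products of original variables, although they could represent any Boolean functions. The semidefinite program is a moment relaxation, although it could be any semidefinite program with a suitable projection. One would like to know whether a much smaller model becomes available when these choices are abandoned.

There seems to be room for savings. A matrix of order $r$ has about $r^2/2$ independent entries, so a dimension count only forces $r$ to be of order $\sqrt{|\mathcal M|}$. Yet schemes need $\Theta(n^2)$ variables for dense cubic polynomials, and they need one variable per monomial for many sparse polynomials.

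**Our contribution.** We show that, in fixed degree and under a boundedness condition, the possible savings are at most polylogarithmic. This holds for each individual set of monomials. We consider relaxations whose feasible region does not depend on $a$, and we call one *$\kappa$-bounded* if it confines the value of every monomial to $[-\kappa,\kappa]$. The standard linearization and PQCR are both $1$-bounded. Let $\sigma(\mathcal M)$ be the least number of variables in a scheme for $\mathcal M$.

1. *Simulation* (Theorems 4 and 5). Fix $\ell$ and $\kappa$, and let $\mathcal M$ have degree at most $\ell$. From any $\kappa$-bounded semidefinite relaxation of order $r$, we extract a single scheme with $O(r\log^{\ell+1}r)$ variables. The scheme may contain monomials with coefficient zero. Its PQCR relaxation reproduces all inequalities of the given relaxation that involve at most $\ell$ of the variables $x_i$. It does so exactly for bounded integer coefficients, and up to any fixed relative error in general.

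2. *The smallest relaxation* (Corollary 6). For every $\mathcal M$ of degree $d$, the least order $r_\kappa(\mathcal M)$ of a $\kappa$-bounded relaxation satisfies
$$\frac{c_d\,\sigma(\mathcal M)}{\kappa^2\log^{d+1}(2\kappa\sigma(\mathcal M))}\;\le\; r_\kappa(\mathcal M)\;\le\;\sigma(\mathcal M)+1,$$
where $c_d>0$ depends only on $d$. The upper bound is attained by PQCR.

3. *Arbitrary auxiliary variables* (Theorem 7). The same lower bound holds for the number of variables of a quadratic reformulation, provided that changing one coefficient by $\delta$ changes the quadratic objective by at most $\kappa\delta$ at every binary point.

The simulation concerns inequalities in few variables, and their sums. We make no claim about the other inequalities of the given relaxation.

**Outline of the paper.** Section 2 reviews earlier work and gives the definitions. Section 3 extracts a family of monomials from an arbitrary relaxation. Section 4 shows that PQCR on this family simulates the relaxation. Section 5 treats quadratic reformulations that do not come from schemes. Section 6 applies the results to several classes of instances, and Section 7 lists open questions.

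## 2 Literature review and basic concepts

### 2.1 Lower bounds on the size of reformulations

Quadratization by substitution goes back to Rosenberg [14]. Anthony, Boros, Crama and Gruber [1] used a dimension argument to show that some polynomials of fixed degree $d$ need $\Omega(n^{d/2})$ auxiliary variables in every quadratization. Their bound needs no assumption on sensitivity. For odd $d$, it is a factor $\sqrt n$ below the size of the best scheme.

General relaxations are studied through factorizations of slack matrices [6, 8]. Fawzi, Saunderson and Parrilo [5] showed that *equivariant* semidefinite lifts have a sum-of-squares form. Without symmetry, Chan, Lee, Raghavendra and Steurer [2] compared linear relaxations with the Sherali–Adams hierarchy. Lee, Raghavendra and Steurer [11] compared semidefinite relaxations with the sum-of-squares hierarchy. Exponential or nearly exponential lower bounds have recently appeared in [9, 13, 15].

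The results closest to ours are those of [11] and of Kothari and Lin [9]. They place one nonnegative function $g$ on all subsets of variables of a given size. Suppose that $g$ is fixed and is not a sum of squares of polynomials of degree at most $k$. Then [11] gives order $\Omega((n/\log n)^{k/2})$ for certifying all these copies, while the next level of the hierarchy has order $\Theta(n^{k+1})$. Theorem 1.10 of [9] greatly improves the dependence on $g$, but its exponent of $n$ is no larger.

Such a loss in the exponent matters little for superpolynomial bounds. Our whole question, however, lies between $\sqrt{|\mathcal M|}$ and $|\mathcal M|$. We therefore need a nearly linear comparison, valid for an arbitrary set of monomials.

### 2.2 Quadratization schemes and the PQCR relaxation

A *quadratization scheme* [3] writes each monomial of degree at least three as the union of two proper subsets, and continues recursively down to singletons. Let $\mathcal E$ be the family of intermediate sets. The scheme has $n+|\mathcal E|$ variables, and $\sigma(\mathcal M)$ is the minimum of this number over all schemes for $\mathcal M$.

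The schemes that we construct have a simple form.

**Definition 1 (Closed scheme).** A *closed scheme* for $\mathcal M$ is a family $\mathcal B\subseteq2^{[n]}$, closed under taking subsets, such that every $M\in\mathcal M$ is the union of two members of $\mathcal B$.

A closed scheme contains all singletons. Each monomial of degree at least three splits into two disjoint nonempty members of $\mathcal B$, and these can be split further inside $\mathcal B$. Hence
$$\sigma(\mathcal M)\le|\mathcal B|-1.\tag{1}$$
We attach a variable to every nonempty member of $\mathcal B$, and regard the members that these splittings do not use as monomials with coefficient zero.

Let $\mathcal B$ be a closed scheme, or the family formed by $\emptyset$, the singletons and the intermediate sets of any scheme. The *PQCR relaxation* has a variable $y_S$ for each union $S$ of two members of $\mathcal B$, with the constraints
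$$y_\emptyset=1,\qquad \big(y_{E\cup E'}\big)_{E,E'\in\mathcal B}\succeq0.\tag{2}$$
This is the program $(\mathrm{SDP}')$ of [3, Section 5.2.3]. Its value is the continuous relaxation bound of the convex reformulation computed by PQCR [4].

For $J\subseteq[n]$, let $\Sigma(\mathcal B,J)$ be the cone of functions on $\{0,1\}^n$ that are sums of squares of linear combinations of the monomials $x^E$ with $E\in\mathcal B$ and $E\subseteq J$. If a function $\sum_Sc_Sx^S$ lies in this cone, then (2) implies $\sum_Sc_Sy_S\ge0$.

### 2.3 Semidefinite relaxations

We write $\mathbb S^r$ for the real symmetric matrices of order $r$, and $\mathbb S^r_+$ for the positive semidefinite ones.

**Definition 2 (Semidefinite relaxation).** A *relaxation of order $r$* for $\mathcal M$ is a set $R=\pi(\mathcal L\cap\mathbb S^r_+)$ that contains the point $(x^M)_{M\in\mathcal M}$ for every $x\in\{0,1\}^n$. Here $\mathcal L\subseteq\mathbb S^r$ is an affine subspace and $\pi:\mathbb S^r\to\mathbb R^{\mathcal M}$ is an affine map. The relaxation is *$\kappa$-bounded* if $R\subseteq[-\kappa,\kappa]^{\mathcal M}$.

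Several semidefinite constraints are combined block-diagonally, and a linear inequality is a block of order one. We always have $\kappa\ge1$. The bound given by $R$ is
$$\operatorname{val}_R(f_a)=\inf_{y\in R}\sum_Ma_My_M.$$
Thus $R$ is $\kappa$-bounded exactly when this bound is never below $-\kappa\|a\|_1$.

A polynomial $g=c+\sum_Ma_Mx^M$ is *valid for $R$* if $c+\sum_Ma_My_M\ge0$ for all $y\in R$.

**Example 1.** The projection of (2) on $\mathbb R^{\mathcal M}$ is a relaxation of order $|\mathcal B|$. Its $2\times2$ minors give $y_E^2\le y_E$, and then $y_{E\cup E'}^2\le y_Ey_{E'}\le1$. It is therefore $1$-bounded. We denote its bound by $\operatorname{val}_{\mathcal B}$.

We use standard Fourier analysis on the cube [12]. Put $\chi_S(x)=\prod_{i\in S}(1-2x_i)$. A scalar or matrix-valued function $g$ has the expansion $g=\sum_S\hat g(S)\chi_S$, and its mean under the uniform distribution is $\bar g=\hat g(\emptyset)$. For scalar $g$, let
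$$\|g\|_*=\sum_S|\hat g(S)|.$$
If $g\ge0$, then $|\hat g(S)|\le\bar g$ for all $S$. When $\mathcal B$ is closed under subsets, the cone $\Sigma(\mathcal B,J)$ is unchanged if we replace the $x^E$ by the $\chi_E$ in its definition.

For $\tau\ge0$, the *noise operator* is $T_\tau g(x)=\mathbb E_\omega\,g(x\oplus\omega)$, where the bits of $\omega$ are independent and equal to $1$ with probability $(1-e^{-\tau})/2$. It preserves means and positivity, and $T_\tau\chi_S=e^{-\tau|S|}\chi_S$. Finally, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, and $\log$ has base two.

## 3 Extracting a scheme from a semidefinite relaxation

We represent a relaxation by a matrix-valued function on the cube. We then smooth this function and take a square root of it. The square root assigns a weight to every set of variables, and the sets of large weight will form the scheme.

### 3.1 Factorization of valid inequalities

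The first step is the standard factorization argument of [6, 8].

**Lemma 1.** *Let $R$ be a relaxation of order $r$. There is a function $X:\{0,1\}^n\to\mathbb S^{r+1}_+$ such that every polynomial $g$ valid for $R$ can be written as $g(x)=\langle X(x),Y\rangle$ for some $Y\succeq0$.*

*Proof.* Let $Z_0$ have maximum rank in $\mathcal L\cap\mathbb S^r_+$. The range of every feasible $Z$ lies in the range of $Z_0$, since otherwise $(Z+Z_0)/2$ would have larger rank. After restricting to this range, we may assume that $Z_0$ is positive definite.

Let $g=c+\sum_Ma_Mx^M$ be valid. The affine function $\varphi(Z)=c+\sum_Ma_M\pi(Z)_M$ has an infimum $\mu\ge0$ on the feasible set. By semidefinite duality under Slater's condition, there is $Y'\succeq0$ with $\varphi(Z)=\langle Z,Y'\rangle+\mu$ on $\mathcal L$.

For each $x$, choose a feasible $Z(x)$ with $\pi(Z(x))=(x^M)_M$. Then $X(x)=\operatorname{diag}(Z(x),1)$ and $Y=\operatorname{diag}(Y',\mu)$ are as required, after padding with zeros if necessary. □

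### 3.2 A square root with small total weight

The next lemma uses the variance recursion of Kothari and Lin [9, Section 1.2]. Their estimate of the resulting square root contains the factor $r\max_x\|B(x)\|$. In our application this factor is of order $r^2$, which would give no more than the dimension count. We use equal noise steps and charge each step to its mean trace. The operator norm then affects only the number of steps.

**Lemma 2.** *Let $B:\{0,1\}^n\to\mathbb S^r_+$ satisfy $\bar B\preceq I$ and $B(x)\preceq bI$ for all $x$. Let $L\ge1$ be an integer and let $0<\tau\le L/2$. Then*
$$T_\tau B=A^{\mathsf T}A+B_L,$$
*where $A$ is a matrix-valued function with $r$ columns and $0\preceq B_L(x)\preceq4^{-L}bI$. Moreover, the weights*
$$w(E)=\sum_{F\supseteq E}\|\hat A(F)\|_{\mathrm F}^2$$
*satisfy, for every $\ell\ge1$,*
$$\sum_{|E|\le\ell}w(E)\le rL\Big(\frac L{2\tau}\Big)^{\ell}.\tag{3}$$

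*Proof.* Put $\theta=\tau/L$ and $B_0=B$. For $j=0,\dots,L-1$, define
$$G_j=B_j^{1/2},\qquad H_j=T_\theta G_j,\qquad B_{j+1}=T_\theta B_j-H_j^2 .$$
We have $B_{j+1}(x)=\mathbb E_\omega\big(G_j(x\oplus\omega)-H_j(x)\big)^2\succeq0$, so the recursion is well defined. Taking means gives $\bar B_{j+1}\preceq\bar B_j\preceq I$.

For every scalar $c$,
$$B_{j+1}=T_\theta\big((G_j-cI)^2\big)-(H_j-cI)^2 .$$
If $B_j\preceq b_jI$, the choice $c=\sqrt{b_j}/2$ gives $B_{j+1}\preceq(b_j/4)I$. Hence $B_L\preceq4^{-L}bI$.

Unrolling the recursion, we obtain
$$T_\tau B=\sum_{j=0}^{L-1}T_{(L-1-j)\theta}\big(H_j^2\big)+B_L .$$
Let $p_j$ be the distribution of $\omega$ in the operator $T_{(L-1-j)\theta}$. Define $A(x)$ by stacking vertically the matrices $\sqrt{p_j(\omega)}\,H_j(x\oplus\omega)$, over all $j$ and $\omega$. The sum in the last display is then $A^{\mathsf T}A$.

Translation by $\omega$ changes only the signs of Fourier coefficients. Therefore
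$$\|\hat A(F)\|_{\mathrm F}^2=e^{-2\theta|F|}\sum_j\|\hat G_j(F)\|_{\mathrm F}^2 .$$
By Parseval's identity, $\sum_F\|\hat G_j(F)\|_{\mathrm F}^2=\operatorname{tr}\bar B_j\le r$. It follows that
$$\sum_Fe^{2\theta|F|}\|\hat A(F)\|_{\mathrm F}^2\le rL .$$
Since $2\theta\le1$, the number of subsets of $F$ of size at most $\ell$ is at most
$$(2\theta)^{-\ell}(1+2\theta)^{|F|}\le(2\theta)^{-\ell}e^{2\theta|F|}.$$
Exchanging the sums over $E$ and $F$ now gives (3). □

### 3.3 The family of heavy sets

Averaging a square root over the variables outside a small set is the approach of [11]. We combine it with a threshold on the weights $w(E)$, in the spirit of the threshold on influences in Friedgut's junta theorem [7]. The resulting family depends only on $X$, and it serves all small sets of variables at once.

**Proposition 3.** *Let $X:\{0,1\}^n\to\mathbb S^r_+$, let $\ell\ge1$ be an integer, and let $\tau,\delta\in(0,1]$. Put*
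$$\eta=\frac{\delta^2}{16\cdot8^\ell},\qquad L=\Big\lceil\log_4\frac r\eta\Big\rceil .$$
*There is a family $\mathcal B$ of sets of size at most $\ell$, closed under subsets, with*
$$|\mathcal B|\le\frac{rL}{\eta}\Big(\frac L{2\tau}\Big)^{\ell}\tag{4}$$
*and the following property. Suppose that $Y\succeq0$ and that $g(x)=\langle X(x),Y\rangle$ depends only on the variables in a set $J$ with $|J|\le\ell$. Then there is $s\in\Sigma(\mathcal B,J)$ such that*
$$\|T_\tau g-s\|_*\le\delta\,\bar g .$$

*Proof.* *Normalization.* The case $X=0$ is trivial. Otherwise, restrict all matrices to the range of $\bar X$, which contains the range of every $X(x)$. Replace $X$ by $\bar X^{-1/2}X\bar X^{-1/2}$, and each $Y$ by $\bar X^{1/2}Y\bar X^{1/2}$. This preserves the functions $g$ and does not increase the order. We now have $\bar X=I$ and $\bar g=\operatorname{tr}Y$.

*Construction of $\mathcal B$.* Put $K=4^{\ell+1}/\delta$ and $\Omega=\{x:\operatorname{tr}X(x)>Kr\}$. By Markov's inequality, $\Omega$ has probability at most $1/K$. Apply Lemma 2 to $B=X\cdot\mathbf 1_{\Omega^c}$ with $b=Kr$. This is allowed because $L\ge2\ge2\tau$. Define
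$$\mathcal B=\{E\subseteq[n]:\ |E|\le\ell,\ w(E)\ge\eta\}.$$
The weight $w(E)$ can only increase when $E$ is replaced by a subset, so $\mathcal B$ is closed under subsets. Inequality (3) gives (4).

*The remainder.* Let $g$, $Y$ and $J$ be as in the statement. If $\bar g=0$, then $g=0$ and we take $s=0$. Otherwise we scale so that $\bar g=\operatorname{tr}Y=1$. Since $g$ is nonnegative and depends on at most $\ell$ variables, we have $g\le2^\ell$ everywhere. Now
$$T_\tau g=\|AY^{1/2}\|_{\mathrm F}^2+u,\qquad u=T_\tau(g\,\mathbf 1_\Omega)+\langle B_L,Y\rangle\ge0,\tag{5}$$
and
$$\bar u\le\frac{2^\ell}K+Kr4^{-L}\le\frac{2^\ell}K+K\eta=\frac{\delta}{2^{\ell+1}} .$$

*Averaging outside $J$.* For $E\subseteq J$, let $v_E$ be the vector that lists the entries of all matrices $\hat A(E\cup G)Y^{1/2}$ with $G\subseteq[n]\setminus J$. Average (5) over the variables outside $J$. The left side does not change, and the orthogonality of the characters $\chi_G$ gives
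$$T_\tau g=\Big\|\sum_{E\subseteq J}\chi_E\,v_E\Big\|^2+u'.\tag{6}$$
Here $u'$ is a nonnegative function of the variables in $J$, with mean $\bar u$. Consequently $\|u'\|_*\le2^\ell\bar u\le\delta/2$.

Taking means in (6) shows that $\sum_E\|v_E\|^2\le1$. By the Cauchy–Schwarz inequality, $\sum_E\|v_E\|\le2^{\ell/2}$. Since $Y\preceq I$, we also have $\|v_E\|^2\le w(E)$. Thus $\|v_E\|\le\sqrt\eta$ whenever $E\subseteq J$ is not in $\mathcal B$.

*Deleting the light sets.* Let
$$s=\Big\|\sum_{E\subseteq J,\ E\in\mathcal B}\chi_E\,v_E\Big\|^2\in\Sigma(\mathcal B,J).$$
The squared norm in (6) differs from $s$ by the terms $\chi_E\chi_{E'}\langle v_E,v_{E'}\rangle$ in which $E$ or $E'$ is not in $\mathcal B$. The sum of these terms has $\|\cdot\|_*$-norm at most
$$2\cdot2^\ell\sqrt\eta\cdot2^{\ell/2}=\delta/2 .$$
Adding the bound on $u'$ completes the proof. □

## 4 Convexifying with the extracted scheme

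### 4.1 Exact simulation of inequalities with small coefficients

Many inequalities used for (P) involve few variables and have small integer coefficients. Examples are the triangle inequalities and, in fixed degree, the inequalities of the standard linearization. For these, the error in Proposition 3 can be removed.

**Theorem 4.** *For all positive integers $\ell$ and $W$, there is a constant $C$ with the following property. For every relaxation $R$ of order $r$, there is a family $\mathcal B$, closed under subsets, such that*
$$|\mathcal B|\le C\,r\log^{\ell+1}(2r)$$
*and the following hold.*

1. *Let $g$ be valid for $R$, have integer coefficients of absolute value at most $W$, and involve only the variables in a set $J$ with $|J|\le\ell$. Then $g\in\Sigma(\mathcal B,J)$.*
2. *If $\mathcal M$ has degree at most $\ell$ and $R$ is $W$-bounded, then $\mathcal B$ is a closed scheme for $\mathcal M$, and every such $g$ is valid for its PQCR relaxation.*

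*Proof.* Let $\mathcal D\subseteq2^J$ be closed under subsets. A function in $\Sigma(\mathcal D,J)$ has the form $\sum_{E,E'\in\mathcal D}P_{E,E'}\chi_E\chi_{E'}$ with $P\succeq0$, and its mean is $\operatorname{tr}P$. The matrices $P$ of a convergent sequence of such functions are therefore bounded. Hence the cone $\Sigma(\mathcal D,J)$ is closed.

Up to renaming variables, there are finitely many triples $(J,\mathcal D,g)$ in which $|J|\le\ell$ and $g$ is a nonnegative multilinear polynomial on $J$ with integer coefficients in $[-W,W]$. So there is $\varepsilon=\varepsilon(\ell,W)\in(0,1]$ such that, for each of these triples,
$$g\notin\Sigma(\mathcal D,J)\quad\Longrightarrow\quad\|g-s\|_*>\varepsilon\bar g\ \text{ for all }s\in\Sigma(\mathcal D,J).\tag{7}$$

Apply Proposition 3 to the function $X$ of Lemma 1, with $\delta=\varepsilon/2$ and $\tau=\varepsilon/(\ell2^{\ell+1})$. The size bound follows from (4). For $g$ as in part 1,
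$$\|g-T_\tau g\|_*\le\sum_{S\subseteq J}\tau|S|\,|\hat g(S)|\le\tau\ell2^\ell\bar g=\varepsilon\bar g/2 .$$
Thus $\|g-s\|_*\le\varepsilon\bar g$ for some $s\in\Sigma(\mathcal B,J)$. By (7) with $\mathcal D=\mathcal B\cap2^J$, we get $g\in\Sigma(\mathcal B,J)$.

For part 2, let $M\in\mathcal M$. The polynomial $W-x^M$ is valid, so it belongs to $\Sigma(\mathcal B,M)$. Its Fourier coefficient at $M$ is nonzero. Hence $M=E\,\triangle\,E'$ for two subsets $E,E'$ of $M$ that lie in $\mathcal B$, and so $M=E\cup E'$. Thus $\mathcal B$ is a closed scheme, and the last claim follows from part 1. □

### 4.2 Simulation of arbitrary inequalities in few variables

We now allow real coefficients, and we keep track of the dependence on $\kappa$.

**Theorem 5.** *For every integer $\ell\ge1$ and every $\varepsilon\in(0,1]$, there is a constant $C$ with the following property. Let $\mathcal M$ have degree at most $\ell$, and let $R$ be a $\kappa$-bounded relaxation of order $r$. Then there is a closed scheme $\mathcal B$ for $\mathcal M$ with*
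$$|\mathcal B|\le C\,\kappa^2\,r\log^{\ell+1}(2\kappa r)$$
*such that every objective $f=f_a$ involving at most $\ell$ variables satisfies*
$$\operatorname{val}_{\mathcal B}(f)\ \ge\ \operatorname{val}_R(f)-\varepsilon\big(\bar f-\operatorname{val}_R(f)\big).\tag{8}$$

*Proof.* Let $d\le\ell$ be the degree of $\mathcal M$. Apply Proposition 3 to the function $X$ of Lemma 1, with
$$\tau=\frac{\varepsilon}{2d\ell^d},\qquad\delta=\frac{\varepsilon}{2^{d+1}\kappa}.$$
Then $L=O(\ell+\log(2\kappa r/\varepsilon))$, and (4) becomes
$$|\mathcal B|\le\frac{4^{d+3}\kappa^2}{\varepsilon^2}\,(r+1)\,L^{\ell+1}\Big(\frac{8d\ell^d}{\varepsilon}\Big)^{\ell}.\tag{9}$$
This gives the stated size.

Call a set *split* if it is the union of two disjoint members of $\mathcal B$. Since $\mathcal B$ is closed under subsets, every subset of a split set is split, and so is the symmetric difference of any two members of $\mathcal B$. In particular, the nonzero Fourier coefficients of a function in $\Sigma(\mathcal B,J)$ lie on split sets.

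We first show that every $M\in\mathcal M$ is split. The polynomial $g=\kappa-x^M$ is valid and has mean at most $\kappa$. Since $\tau d\le1/2$, the Fourier coefficient of $T_\tau g$ at $M$ has absolute value
$$e^{-\tau|M|}2^{-|M|}>2^{-d-1}\ge\delta\bar g .$$
The function $s$ given by Proposition 3 must therefore have $\hat s(M)\ne0$. So $M$ is split, and $\mathcal B$ is a closed scheme.

Now let $f$ involve only the variables in $J$, with $|J|\le\ell$. The polynomial $g=f-\operatorname{val}_R(f)$ is valid and has degree at most $d$. The set $J$ has at most $\ell^d$ nonempty subsets of size at most $d$, so
$$\|g-T_\tau g\|_*\le\tau d\ell^d\,\bar g=\varepsilon\bar g/2 .$$
Since $\delta\le\varepsilon/2$, we can write $g=s+e$ with $s\in\Sigma(\mathcal B,J)$ and $\|e\|_*\le\varepsilon\bar g$.

The nonzero Fourier coefficients of $g$ and of $s$ lie on split subsets of $J$, so the same holds for $e$. If $S$ is the disjoint union of $E,E'\in\mathcal B$, then
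$$1\pm\chi_S=\tfrac12(\chi_E\pm\chi_{E'})^2 .$$
Consequently,
$$g+\varepsilon\bar g=s+\sum_S|\hat e(S)|\big(1+\operatorname{sign}(\hat e(S))\chi_S\big)+\big(\varepsilon\bar g-\|e\|_*\big)$$
belongs to $\Sigma(\mathcal B,J)$. It is therefore valid for the PQCR relaxation, which is (8). □

**Remark 1.** For fixed $d$, $\kappa$ and $\varepsilon$, the bound (9) remains $r^{1+o(1)}$ as long as $\ell=o(\log r/\log\log r)$. Also, the inequalities (8) can be added. If a large objective is written as a sum of pieces with at most $\ell$ variables each, then PQCR recovers the sum of the bounds that $R$ gives on the pieces, up to the sum of the errors in (8).

### 4.3 The smallest bounded relaxation

**Corollary 6.** *For every $d$ there is $c_d>0$ such that, for every $\mathcal M$ of degree $d$ and every $\kappa\ge1$, the least order $r_\kappa(\mathcal M)$ of a $\kappa$-bounded relaxation satisfies*
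$$\frac{c_d\,\sigma(\mathcal M)}{\kappa^2\log^{d+1}(2\kappa\sigma(\mathcal M))}\le r_\kappa(\mathcal M)\le\sigma(\mathcal M)+1 .$$

*Proof.* The upper bound is Example 1, applied to a smallest scheme. For the lower bound, write $r=r_\kappa(\mathcal M)$ and $\sigma=\sigma(\mathcal M)$. We may assume that $r\le\sigma$. Theorem 5 with $\ell=d$ and $\varepsilon=1$, together with (1), gives $\sigma\le C\kappa^2r\log^{d+1}(2\kappa\sigma)$. □

**Remark 2.** For fixed $d$ and $\kappa$, a relaxation of nearly minimum order can be built by the usual greedy covering argument. Start with $\mathcal B=\{\emptyset\}$. Whenever some monomial $M$ is not the union of two members of $\mathcal B$, add all subsets of $M$. In a smallest scheme, $M$ is the union of two sets that carry variables, and the step adds at least one of these sets to $\mathcal B$. There are thus at most $\sigma(\mathcal M)$ steps, and the resulting PQCR relaxation has order at most $2^d\sigma(\mathcal M)$.

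**Remark 3.** A polynomial dependence on $\kappa$ is necessary. Let $t=|\mathcal M|$ and let $k\le\sqrt t$ be a positive integer. Distribute the coordinates $y_M$ among $\lceil t/k^2\rceil$ square matrices $U$ of order $k$, padded with zeros, and impose
$$\begin{pmatrix}kI&U\\U^{\mathsf T}&kI\end{pmatrix}\succeq0$$
on each of them. This is a $k$-bounded relaxation of order at most $4t/k$. Section 6.1 gives instances with $\sigma(\mathcal M)\ge t$, so the exponent of $\kappa$ in Corollary 6 cannot be lowered below one.

## 5 Quadratic reformulations that do not come from schemes

We now return to Phase II. The auxiliary variables may represent arbitrary functions of $x$, and their meaning may change with the coefficients.

**Definition 3 (Reformulation rule).** Let $U\subseteq\mathbb R^{\mathcal M}$ be nonempty and open. A *reformulation rule* with $m$ auxiliary variables assigns to each $a\in U$ a quadratic polynomial $h_a$ on $\{0,1\}^{n+m}$, such that for every $x\in\{0,1\}^n$ there is $z\in\{0,1\}^m$ with $h_a(x,z)=f_a(x)$. The rule has *sensitivity at most $\kappa$* if
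$$|h_a(x,z)-h_b(x,z)|\le\kappa\,\|a-b\|_1$$
for all $a,b\in U$ and all binary $(x,z)$.

The definition covers quadratizations, for which $f_a(x)=\min_zh_a(x,z)$. It also covers reformulations in which constraints determine $z$. Penalties that do not vary with $a$ on $U$ have no effect on the sensitivity, however large they are.

**Example 2.** Let $\mathcal M$ have degree $d$, and take a scheme in which every set is split into disjoint parts. The three reformulations of [3, Section 4] have sensitivity at most $1$ (Fortet), $3d$ (Rosenberg) and $2d^2$ (ABCG). Indeed, a coefficient $a_M$ multiplies one product, and $|a_M|$ multiplies fewer than $d$ penalty terms. These terms are bounded in absolute value by $3$ for Rosenberg and by $2d$ for ABCG. Termwise rules built from one fixed gadget per degree and sign also have bounded sensitivity on every open orthant.

**Theorem 7.** *For every $d$ there is $c'_d>0$ with the following property. If $\mathcal M$ has degree $d$ and admits a reformulation rule with $m$ auxiliary variables and sensitivity at most $\kappa$, where $\kappa\ge1$, then*
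$$n+m\ \ge\ \frac{c'_d\,\sigma(\mathcal M)}{\kappa^2\log^{d+1}(2\kappa\sigma(\mathcal M))}.$$

*Proof.* For each map $\phi:\{0,1\}^n\to\{0,1\}^m$, let
$$U_\phi=\{a\in U:\ h_a(x,\phi(x))=f_a(x)\text{ for all }x\}.$$
These finitely many sets cover $U$. They are closed in $U$, because $h_a$ is continuous in $a$. Hence one of them contains a ball. Fix its center $a$ and the corresponding map $\phi$.

Let $e_M$ be the unit vector of coordinate $M$. For small $\lambda>0$, the quadratic polynomials $Q_M=(h_{a+\lambda e_M}-h_a)/\lambda$ satisfy
$$Q_M(x,\phi(x))=x^M\ \text{ for all }x,\qquad|Q_M|\le\kappa\ \text{ on }\{0,1\}^{n+m}.\tag{10}$$
In terms of the sign vector $\xi=(1,\mathbf 1-2x,\mathbf 1-2z)$, write $Q_M=c_M+q_M(\xi)$, where $q_M(\xi)=\xi^{\mathsf T}D_M\xi$ and $D_M$ is symmetric with zero diagonal. The constant $c_M$ is the mean of $Q_M$, so $|c_M|\le\kappa$.

The form $q_M$ is even and multilinear. By (10), its values on $[-1,1]^{n+m+1}$ therefore lie in an interval of length $2\kappa$. For all sign vectors $\xi$ and $\xi'$, we obtain
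$$\xi^{\mathsf T}D_M\xi'=q_M\Big(\frac{\xi+\xi'}2\Big)-q_M\Big(\frac{\xi-\xi'}2\Big)\le2\kappa .$$

Grothendieck's inequality states that, for every real matrix $D$ and all unit vectors $u_i,v_j$,
$$\Big|\sum_{i,j}D_{ij}\langle u_i,v_j\rangle\Big|\le K_G\max_{\xi,\xi'}\xi^{\mathsf T}D\xi',$$
where the maximum is over sign vectors and $K_G<2$ [10]. Hence $|\langle D_M,Z\rangle|\le4\kappa$ for every $Z\succeq0$ with unit diagonal. The set
$$R=\Big\{\big(c_M+\langle D_M,Z\rangle\big)_{M\in\mathcal M}\ :\ Z\in\mathbb S^{n+m+1}_+,\ Z_{ii}=1\text{ for all }i\Big\}$$
is thus contained in $[-5\kappa,5\kappa]^{\mathcal M}$. Taking $Z=\xi\xi^{\mathsf T}$ with $z=\phi(x)$ shows that $R$ contains every point $(x^M)_M$. So $R$ is a $5\kappa$-bounded relaxation of order $n+m+1$, and Corollary 6 gives the result. □

## 6 Applications

In this section, the degree and $\kappa$ are constants. The notation $\tilde\Theta$ and $\tilde\Omega$ hides polylogarithmic factors.

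### 6.1 Dense and sparse polynomials

Suppose that $\mathcal M$ has $t$ monomials of degree $d\ge3$, and that every set of size $\lceil d/2\rceil$ lies in at most $\Delta$ of them. In any scheme, each of these monomials contains an intermediate set of size at least $\lceil d/2\rceil$. Hence
$$\sigma(\mathcal M)\ge t/\Delta.\tag{11}$$

**Corollary 8.** *Fix $d\ge3$ and $\kappa\ge1$, and let $\mathcal M$ consist of all monomials of degree at most $d$. The least order of a $\kappa$-bounded relaxation is $\tilde\Theta(n^{\lceil d/2\rceil})$. So is the least number of variables in a reformulation rule of sensitivity at most $\kappa$.*

*Proof.* Inequality (11), with $t=\binom nd$ and $\Delta=n^{\lfloor d/2\rfloor}$, gives $\sigma(\mathcal M)=\Omega(n^{\lceil d/2\rceil})$. The sets of size at most $\lceil d/2\rceil$ form a closed scheme of matching size. The lower bounds follow from Corollary 6 and Theorem 7, and the upper bounds from Examples 1 and 2. □

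For rules of bounded sensitivity, this closes the odd-degree gap described in Section 2.1, up to logarithmic factors. In particular, such rules need $\tilde\Theta(n^2)$ variables for cubic polynomials.

At the sparse end, let $\mathcal M$ consist of $t$ monomials of degree $d\ge3$, any two of which share fewer than $\lceil d/2\rceil$ variables. Then $\sigma(\mathcal M)\ge t$, and every $\kappa$-bounded relaxation has order $\tilde\Omega(t)$. Up to logarithmic factors, this is the number of inequalities in the standard linearization.

### 6.2 Low autocorrelation binary sequences

Let $\mathcal M$ be the set of monomials of the LABS polynomial with length $n$ and range $n_0$, where $4\le n_0\le n$, before any variable is fixed [3, Section 6.2]. Its quartic monomials are the subsets of $[n]$ of the form
$$\{j,\ j+u,\ j+v,\ j+u+v\},\qquad1\le u<v,\quad u+v<n_0 .$$
There are $\Theta(nn_0^2)$ of them. A pair of variables lies in at most $6n_0$ of these sets: there are fewer than $2n_0$ choices for a third element, and then at most three for the fourth. By (11), $\sigma(\mathcal M)=\Omega(nn_0)$.

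Conversely, $\emptyset$, the singletons and the pairs at distance less than $n_0$ form a closed scheme. The least order of a $\kappa$-bounded relaxation for these monomials is therefore $\tilde\Theta(nn_0)$. It is achieved, up to logarithmic factors, by PQCR with auxiliary variables for pairs only. Dimension counting would give only $\Omega(\sqrt n\,n_0)$.

### 6.3 The cost of cutting planes

Appending $t$ linear inequalities to a relaxation increases its order by $t$. The next result describes inequalities that no semidefinite formulation can imply at a much lower cost. It needs no boundedness assumption.

**Corollary 9.** *Fix $\ell$, $W$ and $k$. Let $g_1,\dots,g_t$ be valid for a relaxation of order $r$, with integer coefficients in $[-W,W]$. Suppose that $g_i$ involves only the variables in $J_i$, where $|J_i|\le\ell$ and $|J_i\cap J_j|\le k$ for $i\ne j$. If no $g_i$ is a sum of squares of polynomials of degree at most $k$ on the cube, then*
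$$r=\Omega\big(t/\log^{\ell+1}(2t)\big).$$

*Proof.* Take $\mathcal B$ from Theorem 4. Since $g_i\in\Sigma(\mathcal B,J_i)$, some member of $\mathcal B$ with more than $k$ elements is contained in $J_i$. These members are distinct for different $i$. Hence $t\le|\mathcal B|\le Cr\log^{\ell+1}(2r)$. □

When one such polynomial is placed on all $\ell$-subsets of $[n]$, a greedy packing provides $\Omega(n^{k+1})$ sets $J_i$. The order is then $\tilde\Omega(n^{k+1})$, compared with the exponent $k/2$ in [11].

**Example 3.** Let $\mathcal M$ consist of the vertices and edges of a graph with $n$ vertices and $t$ edges. On binary points,
$$x_ix_j+\tfrac18=\tfrac12\big(x_i+x_j-\tfrac12\big)^2 .$$
The relaxation (2) without auxiliary variables has order $n+1$, and it therefore implies $y_{\{i,j\}}\ge-1/8$ for every edge.

The values $y_{\{i\}}=y_{\{j\}}=1/4$ and $y_{\{i,j\}}=-1/8$ give a positive semidefinite moment matrix on $\{\emptyset,\{i\},\{j\}\}$. Hence $9x_ix_j+1$ is not a sum of squares of affine functions. By Corollary 9, every relaxation that implies $y_{\{i,j\}}\ge-1/9$ on all edges has order $\Omega(t/\log^3(2t))$. On a complete graph, this small improvement raises the required order from $n+1$ to nearly $n^2$.

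## 7 Conclusion

In fixed degree, quadratization schemes determine the least order of a uniformly bounded semidefinite relaxation, up to a polylogarithmic factor and for every set of monomials. With the same overhead, PQCR reproduces the inequalities in few variables that such a relaxation implies: exactly for bounded integer coefficients, and approximately otherwise. Auxiliary variables of a more general kind save at most a polylogarithmic factor, as long as the reformulation has bounded sensitivity. In these senses, little is lost by building Phase I on schemes.

We leave three questions open. The first is whether the logarithmic factors are necessary. The second is whether Theorem 7 holds without the sensitivity assumption. Remark 3 shows that a proof could not rely only on the existence of a semidefinite relaxation of the same size. The third concerns inequalities in many variables. Any single one can be imposed by a block of order one, so a comparison would have to involve whole families of objectives, such as all those obtained from one polynomial by complementing variables.
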